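\documentclass[10pt]{article}

\usepackage{amsmath,latexsym,amssymb,amsthm}

\numberwithin{equation}{section} \allowdisplaybreaks

\newtheorem{theorem}{\bf\normalsize Theorem}[section]
\newtheorem{corollary}[theorem]{\bf\normalsize Corollary}
\newtheorem{lemma}[theorem]{\bf\normalsize Lemma}
\newtheorem{proposition}[theorem]{\bf\normalsize Proposition}
\newtheorem{remark}[theorem]{\bf\normalsize Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Gaussian Correlation Inequality\\ for Balanced Pseudoconvex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
 \maketitle

\begin{abstract}
We prove that any two balanced pseudoconvex domains in $\C^n$ are
nonnegatively correlated under the standard complex Gaussian measure.
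The correlation is monotone along the Ornstein--Uhlenbeck semigroup,
and it vanishes only when the domains depend on orthogonal complex
subspaces. For a balanced domain with continuous Minkowski functional,
pseudoconvexity is also necessary if the inequality is to hold in every
linear position. The proof rests on an exact formula in terms of
spherical means of the Levi form, whose real version gives Royen's
theorem for symmetric convex sets. Applications include a
\v{S}id\'{a}k inequality for homogeneous holomorphic polynomials of
complex Gaussian variables, and the subadditivity of the bottom of the
Dirichlet spectrum under intersection of balanced pseudoconvex domains.
\end{abstract}

\noindent\textbf{\small AMS(2020) Subject Classification: Primary
60E15;\ Secondary 32U05, 32A07, 60G15}

\tableofcontents

\section{Introduction}

\subsection{\normalsize statement of the results}

Write $dz$ for Lebesgue measure on $\C^n$ and let
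\begin{align}\label{mu}
d\mu_n(z)=\pi^{-n}e^{-|z|^2}dz .
\end{align}
The Gaussian correlation inequality says that two symmetric convex sets
are nonnegatively correlated under a centered Gaussian measure. We show
that for $\mu_n$, and for sets with circular symmetry, convexity can be
replaced by the much weaker condition of pseudoconvexity.

The inequality for convex sets grew out of work of Khatri \cite{Kha},
\v{S}id\'{a}k \cite{Sid} and Das Gupta et al.\ \cite{DG}. Pitt
\cite{Pitt} proved it in the plane, and further cases are due to
Schechtman, Schlumprecht and Zinn \cite{SSZ} and to Harg\'{e}
\cite{Har99}. The preprint of Guan \cite{Guan}, which is our starting
point, announced the general case, together with monotonicity in the
correlation parameter, the case of equality, and consequences for Wiener
measure and Dirichlet eigenvalues. The proof that is now standard is
Royen's \cite{Roy}; see also Lata{\l}a and Matlak \cite{LM}. Milman
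\cite{Mil} and Courtade \cite{Cou} have given other proofs. Nakamura and
Tsuji \cite{NT} replaced symmetry by a condition on barycenters and
settled the case of equality. Milman, Nakamura and Tsuji \cite{MNT}
improved the inequality by a factor involving the Minkowski sum, and
Eskenazis, Nayar and Tkocz \cite{ENT} treated products of Gaussian
mixtures. In these results the sets are convex.

A nonempty open set $A\subseteq\C^n$ is a \emph{balanced domain} if
$\zeta A\subseteq A$ for every $\zeta\in\C$ with $|\zeta|\leq1$. Its
Minkowski functional $h_A(z)=\inf\{t>0:z\in tA\}$ is upper
semicontinuous, and
\begin{align}\label{h}
A=\{h_A<1\},\qquad h_A(\zeta z)=|\zeta|h_A(z),\qquad 0\leq h_A(z)\leq C_A|z|.
\end{align}
It is classical that $A$ is pseudoconvex if and only if $\log h_A$ is
plurisubharmonic, the constant $-\infty$ being allowed \cite{Barth,JP}.
Let $\mathcal{P}_n$ be the class of balanced pseudoconvex domains in
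$\C^n$. It is closed under finite intersections and under complex linear
preimages. Besides the convex balanced domains, it contains
$\{|F|<1\}$ for every nonconstant homogeneous holomorphic polynomial $F$.
For example, it contains $\{|z_1z_2|<1\}$, whose convex hull is $\C^2$.

Adapting a term from \cite{Guan}, we call $A$ and $B$ \emph{unlinked} if
$A+E=A$ and $B+E^\perp=B$ for some complex subspace $E$. Let $Z$ and
$Z'$ be independent with law $\mu_n$, and put
\begin{align}\label{psi}
Z_\lambda=\lambda Z+\sqrt{1-\lambda^2}\,Z',\qquad
\psi_\lambda(u,v)=\E\,u(Z)v(Z_\lambda),\qquad 0\leq\lambda\leq1 .
\end{align}
For indicator functions we write $\psi_\lambda(A,B)$. Thus
$\psi_0(A,B)=\mu_n(A)\mu_n(B)$ and $\psi_1(A,B)=\mu_n(A\cap B)$.

\begin{theorem}\label{T1}
Let $n\geq1$ and $A,B\in\mathcal{P}_n$. Then $\psi_\lambda(A,B)$ is
nondecreasing in $\lambda\in[0,1]$. In particular,
\begin{align}\label{main}
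\mu_n(A\cap B)\geq\mu_n(A)\mu_n(B).
\end{align}
Equality holds in \eqref{main} if $A$ and $B$ are unlinked. In every
other case $\psi_\lambda(A,B)$ is strictly increasing and \eqref{main}
is strict.
\end{theorem}

A \emph{complex slab} is a set $\{|\ell|<r\}$, where $\ell\neq0$ is a
complex linear form and $r>0$. The next theorem shows that
pseudoconvexity is the exact hypothesis.

\begin{theorem}\label{T2}
Let $A\subseteq\C^n$ be a balanced domain such that $h_A$ is continuous.
The following are equivalent.
\begin{itemize}
\item[(i)] $A$ is pseudoconvex.
\item[(ii)] $\mu_n(T(A)\cap B)\geq\mu_n(T(A))\mu_n(B)$ for all
$T\in GL_n(\C)$ and all $B\in\mathcal{P}_n$.
\item[(iii)] The same inequality holds for all $T\in GL_n(\C)$ and all
complex slabs $B$.
\end{itemize}
\end{theorem}

The circle group cannot be replaced by a finite group of rotations. The
two planar domains $\{\pm\re z^m<\varepsilon\}$ are star-shaped
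sublevel sets of harmonic functions, invariant under the $m$-th roots of
unity. Each has measure at least $1/2$, while the measure of their
intersection tends to zero with $\varepsilon$.

The closest earlier result that we know is due to Barthe and
Cordero-Erausquin \cite{BC}. They proved that circular-invariant
plurisubharmonic functions $U,V\in L^2(\mu_n)$ have nonnegative
covariance. This is the complex counterpart of Hu's inequality for
convex functions \cite{Hu}. Theorem \ref{T1} gives the inequality for
every pair of sublevel sets of $U$ and $V$, so it stands to their
theorem as Royen's theorem stands to Hu's. The degenerate case in which
$B$ collapses to a subspace compares $A$ with a central section, and
belongs to the theory of optimal $L^2$ extension of B{\l}ocki \cite{Blo}
and of Guan and Zhou \cite{GZ}. That theory is not needed here.

Among the consequences in Section \ref{app} is the inequality
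\begin{align*}
\mu_n\big(|F_1|<t_1,\dots,|F_m|<t_m\big)\geq\prod_{i=1}^m\mu_n\big(|F_i|<t_i\big)
\end{align*}
for homogeneous holomorphic polynomials $F_i$ of arbitrary degrees. We
also obtain a complex form of Harg\'{e}'s inequality \cite{Har04}, and
the bound $\lambda_1(A\cap B)\leq\lambda_1(A)+\lambda_1(B)$ for the
bottom of the Dirichlet spectrum when $A,B\in\mathcal{P}_n$.

\subsection{\normalsize outline of the proof of Theorem \ref{T1}}\label{outline}

The main step works over both fields. Let $\F$ be $\R$ or $\C$, and set
\begin{align*}
(\beta,d)=(\tfrac12,3)\ \text{ if }\F=\R,\qquad
(\beta,d)=(1,2)\ \text{ if }\F=\C .
\end{align*}
In both cases $\beta d=\beta+1$. On $\F^n$ we use the Gaussian measure
$\pi^{-\beta n}e^{-|z|^2}dz$, and we define $\psi_\lambda$ by
\eqref{psi}. A function $U$ on $\F^n$ is called \emph{symmetric} if
$U(\zeta z)=U(z)$ for all $\zeta\in\F$ with $|\zeta|=1$. For a real
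valued $U$ of class $C^2$, put $DU(z)=\frac{d}{dr}U(rz)|_{r=1}$ and
\begin{align*}
HU=\tfrac12\nabla^2U\ \text{ if }\F=\R,\qquad
HU=\Big(\frac{\partial^2U}{\partial\bar z_j\partial z_k}\Big)_{j,k}\ \text{ if }\F=\C .
\end{align*}
The condition $HU\geq0$ means convexity in the real case and
plurisubharmonicity in the complex case.

\emph{Spherical means.} Let $\sigma$ be the uniform probability measure
on the unit sphere of $\F^d$. For an $n\times d$ matrix $X$ over $\F$,
define
\begin{align}\label{lift}
\widehat U(X)=\int\Big(U+\frac{DU}{2\beta}\Big)(X\theta)\,d\sigma(\theta),
\qquad
M_U(X)=\int HU(X\theta)\,d\sigma(\theta).
\end{align}
Let $\mathcal{U}_n$ be the class of symmetric $C^2$ functions
$U:\F^n\to\R$ such that $HU$ has at most polynomial growth and
$M_U(X)\geq0$ for every $X$. The last condition holds whenever
$HU\geq0$.

\emph{The derivative.} For $n\times n$ matrices $P$ and $Q$, put
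\begin{align}\label{Delta}
\Delta_\lambda(P,Q)=-\beta\,\frac{\partial}{\partial\lambda}
\det\begin{pmatrix}I+P&\lambda Q\\ \lambda P&I+Q\end{pmatrix}.
\end{align}

\begin{theorem}\label{T3}
Let $\F$ be $\R$ or $\C$, let $U,V\in\mathcal{U}_n$ and let
$0\leq\lambda<1$. Let $X$ and $Y$ be random $n\times d$ matrices whose
$d$ pairs of corresponding columns are independent copies of
$(Z,Z_\lambda)$. Then
\begin{align}\label{formula}
\frac{d}{d\lambda}\psi_\lambda(e^{-U},e^{-V})
=\E\Big[\Delta_\lambda\big(M_U(X),M_V(Y)\big)\,e^{-\widehat U(X)-\widehat V(Y)}\Big],
\end{align}
and the random variable under the expectation is nonnegative.
\end{theorem}

Two ingredients of \eqref{formula} come from Royen \cite{Roy}. A
determinant is affine along each rank one direction, and differentiating
$\det^{-\beta}$ produces $\det^{-\beta-1}$, which is again a Gaussian
integral. Royen applies these facts to an intersection of slabs, so that
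every term of his expansion has the right sign. A pseudoconvex domain is
in general not an intersection of slabs. We approximate $U$ instead by
sums of functions $p_i(|a_i^*z|^2)$ with \emph{no condition on the signs}
of the derivatives $p_i'$. The separate terms of the expansion then have
no sign. However, they assemble into a determinant that involves only
the matrix $\sum_ip_i'a_ia_i^*$, and this matrix turns out to be the
spherical mean $M_U$. This identification is the new step.

\emph{Domains.} Approximation gives the monotonicity in Theorem
\ref{T1}. For the case of equality we follow the plan of \cite{Guan} and
examine the second derivative at $\lambda=0$, which in the real case was
studied by Koldobsky and Montgomery-Smith \cite{KM}. The rigidity that
comes from convexity there is obtained here from Liouville's theorem for
subharmonic functions.

\subsection{\normalsize organization and notation}

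Section \ref{means} proves an integral identity for the means
\eqref{lift}, and Section \ref{deriv} deduces Theorem \ref{T3}. Theorems
\ref{T1} and \ref{T2} are proved in Section \ref{proofs}, and Section
\ref{app} contains the applications. From Section \ref{proofs} on,
$\F=\C$ unless stated otherwise. No earlier correlation inequality, and
no statement of \cite{Guan}, is used in the proofs. The elementary facts
on plurisubharmonic functions that we use can be found in \cite{Hor,JP}.

Vectors are columns, $X^*$ is the conjugate transpose of $X$, and
$|X|^2=\tr X^*X$. The adjugate of a square matrix $S$ is $\adj S$. For
self-adjoint $S$, the notation $S\geq0$ means that $S$ is positive
semidefinite. A standard complex Gaussian variable is one with law
$\mu_1$.

\section{From symmetric functions to functions of matrices}\label{means}

In this section the functions are defined on $\F^N$, and $X$ ranges over
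$\F^{N\times d}$. Since $|X\theta|\leq|X|$, the linear maps
$U\mapsto\widehat U$ and $U\mapsto M_U$ take convergence in $C^2$ on the
ball $\{|z|\leq R\}$ to uniform convergence on $\{|X|\leq R\}$.

\subsection{\normalsize functions of one linear form}

\begin{lemma}\label{ridge}
Let $a\in\F^N$, let $p$ be a real polynomial and let
$U(z)=p(|a^*z|^2)$. Then
\begin{align*}
\widehat U(X)=p(|X^*a|^2),\qquad M_U(X)=p'(|X^*a|^2)\,aa^*.
\end{align*}
\end{lemma}

\noindent{\bf Proof}\ The claim is clear for constant $p$, so by
linearity we may take $p(t)=t^k$ with $k\geq1$. Under $\sigma$, the
variable $|\theta_1|$ is uniform on $[0,1]$ if $\F=\R$, and
$|\theta_1|^2$ is uniform on $[0,1]$ if $\F=\C$. By invariance of
$\sigma$, in both cases
\begin{align}\label{mom}
\int|a^*X\theta|^{2j}d\sigma(\theta)=\frac{\beta}{\beta+j}\,|X^*a|^{2j},\qquad j\geq0 .
\end{align}
Differentiation gives
\begin{align*}
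U+\frac{DU}{2\beta}=\frac{\beta+k}{\beta}\,|a^*z|^{2k},\qquad
HU=\frac{k(\beta+k-1)}{\beta}\,|a^*z|^{2k-2}aa^* ;
\end{align*}
the last coefficient is $k(2k-1)$ for $\R$ and $k^2$ for $\C$. Now use
\eqref{mom} with $j=k$ and with $j=k-1$. \qed\medskip

\begin{lemma}\label{dense}
Let $U:\F^N\to\R$ be symmetric and of class $C^2$, and let $R>0$. On
$\{|z|\leq R\}$, the function $U$ is a limit in $C^2$ of finite sums
\begin{align}\label{sum}
\sum_{i=1}^mp_i(|a_i^*z|^2),
\end{align}
where $a_i\in\F^N$ and the $p_i$ are real polynomials.
\end{lemma}

\noindent{\bf Proof}\ Approximate $U$ in $C^2$ by real polynomials in the
real coordinates, and average them over the scalars of modulus one. It
then suffices to write each symmetric real polynomial in the form
\eqref{sum}.

If $\F=\C$, such a polynomial is a linear combination of monomials
$z^\alpha\bar z^{\alpha'}$ with $|\alpha|=|\alpha'|$. Fix $k$, and let
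$L$ be a linear functional on the span of those with
$|\alpha|=|\alpha'|=k$. Suppose that $L$ vanishes on $|a^*z|^{2k}$ for
every $a$. Then
\begin{align*}
\sum_{|\alpha|=|\alpha'|=k}\binom{k}{\alpha}\binom{k}{\alpha'}
\bar a^{\alpha}a^{\alpha'}L(z^\alpha\bar z^{\alpha'})=0,\qquad a\in\C^N,
\end{align*}
and so $L=0$. Hence the functions $|a^*z|^{2k}$ span this space. Taking
real parts gives real coefficients. If $\F=\R$, the same argument
applies to the monomials of degree $2k$. \qed\medskip

\begin{lemma}\label{basic}
For every symmetric $U:\F^N\to\R$ of class $C^2$,
\begin{align}\label{two}
\widehat U\big((z,0,\dots,0)\big)=U(z),\qquad
\widehat U(X)=U(0)+\int_0^1\tr\big(X^*M_U(\sqrt t\,X)X\big)dt .
\end{align}
In particular, $\widehat U\geq U(0)$ and $U\geq U(0)$ for
$U\in\mathcal{U}_N$. If $U(z)=z^*Sz$ with $S$ self-adjoint, then
$\widehat U(X)=\tr X^*SX$ and $M_U(X)=S$.
\end{lemma}

\noindent{\bf Proof}\ Lemma \ref{ridge} gives \eqref{two} for the sums
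\eqref{sum}, and Lemma \ref{dense} extends it to $U$. For the last
statement, diagonalize $S$ and use Lemma \ref{ridge}. \qed

\subsection{\normalsize an integral identity}

Fix $c\in\R$ and a self-adjoint $N\times N$ matrix $C$. Define a
polynomial in the entries of an $N\times N$ matrix $G$ by
\begin{align}\label{J}
J(G)=c\det G+\beta\tr(C\adj G),
\end{align}
and define polynomials $J_0=J,J_1,\dots,J_N$ by
$J(G+sI)=\sum_{j=0}^NJ_j(G)s^j$.

\begin{lemma}\label{cut}
Let $W:\F^N\to\R$ be symmetric and of class $C^2$, and let
$\chi\in C_c^\infty(\R)$. Then
\begin{align}\label{cutid}
&\int_{\F^N}(c+z^*Cz)\,\chi(|z|^2)\,e^{-W(z)}dz\nonumber\\
&\qquad=\pi^{-N}\sum_{j=0}^N(-1)^j\int_{\F^{N\times d}}
J_j\big(M_W(X)\big)\,\chi^{(j)}(|X|^2)\,e^{-\widehat W(X)}dX .
\end{align}
\end{lemma}

\noindent{\bf Proof}\ All the integrals are over bounded sets, and both
sides are continuous in $W$ for the $C^2$ norm on a large ball. By Lemma
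\ref{dense} we may assume that $W$ is a sum \eqref{sum}.

For a matrix $X$ with $N$ rows, and in particular for a vector, put
\begin{align*}
q(X)=\big(|X|^2,|X^*a_1|^2,\dots,|X^*a_m|^2\big)\in\R^{m+1}.
\end{align*}
For $s=(s_0,\dots,s_m)$ put $G(s)=s_0I+\sum_{i=1}^ms_ia_ia_i^*$, so that
$s\cdot q(X)=\tr X^*G(s)X$. If all $s_i$ are positive, then $G=G(s)$ is
positive definite, and
\begin{align*}
\int_{\F^N}(c+z^*Cz)e^{-s\cdot q(z)}dz
&=\pi^{\beta N}(\det G)^{-\beta}\big(c+\beta\tr(CG^{-1})\big),\\
\int_{\F^{N\times d}}e^{-s\cdot q(X)}dX
&=\pi^{(\beta+1)N}(\det G)^{-\beta-1}.
\end{align*}
The second line uses $\beta d=\beta+1$. Therefore
\begin{align}\label{exp}
\int_{\F^N}(c+z^*Cz)e^{-s\cdot q(z)}dz
=\pi^{-N}J(G(s))\int_{\F^{N\times d}}e^{-s\cdot q(X)}dX .
\end{align}
Both sides are holomorphic on the set where all $s_i$ have positive real
part, so \eqref{exp} holds on that set.

Let $f\in C_c^\infty(\R^{m+1})$. Fourier inversion, applied to
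$e^{t_0+\dots+t_m}f(t)$, gives
$f(t)=\int g(\xi)e^{-(\mathbf{1}+i\xi)\cdot t}d\xi$, where $g$ is a
Schwartz function and $\mathbf{1}=(1,\dots,1)$. Take
$s=\mathbf{1}+i\xi$ in \eqref{exp} and integrate against $g$. Fubini's
theorem applies because $|e^{-s\cdot q(X)}|\leq e^{-|X|^2}$, and yields
\begin{align}\label{op}
\int_{\F^N}(c+z^*Cz)f(q(z))dz
=\pi^{-N}\int_{\F^{N\times d}}\big(J(G(-\partial))f\big)(q(X))\,dX .
\end{align}
Here $J(G(-\partial))$ is the differential operator obtained by
replacing each $s_i$ by $-\partial/\partial t_i$.

We apply \eqref{op} to
\begin{align*}
f(t)=\chi(t_0)\prod_{i=1}^me^{-p_i(t_i)}.
\end{align*}
This is allowed: neither side changes if $f$ is multiplied by a smooth
cutoff equal to one near the compact set
$\{q(X):|X|^2\in\operatorname{supp}\chi\}$. Since $a_ia_i^*$ has rank at
most one, every minor of $G(s)$ has degree at most one in each of
$s_1,\dots,s_m$. The same is then true of $J(G(s))$. Consequently each
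factor $e^{-p_i(t_i)}$ is differentiated at most once, and
\begin{align*}
J(G(-\partial))f(t)
=\sum_{j=0}^N(-1)^jJ_j\Big(\sum_{i=1}^mp_i'(t_i)a_ia_i^*\Big)\chi^{(j)}(t_0)\,
e^{-\sum_{i=1}^mp_i(t_i)}.
\end{align*}
At $t=q(X)$, Lemma \ref{ridge} identifies the matrix in this formula
with $M_W(X)$ and the sum in the exponent with $\widehat W(X)$. This
proves \eqref{cutid}. \qed\medskip

\begin{proposition}\label{ident}
Let $U\in\mathcal{U}_N$ and let $S$ be positive definite. Then, with $J$
as in \eqref{J},
\begin{align}\label{id}
\int_{\F^N}(c+z^*Cz)e^{-z^*Sz-U(z)}dz
=\pi^{-N}\int_{\F^{N\times d}}J\big(S+M_U(X)\big)e^{-\tr X^*SX-\widehat U(X)}dX .
\end{align}
\end{proposition}

\noindent{\bf Proof}\ Take $W=z^*Sz+U$. By Lemma \ref{basic},
$M_W=S+M_U$ and $\widehat W=\tr X^*SX+\widehat U$, and both $U$ and
$\widehat U$ are bounded below. The matrix $M_U$ has at most polynomial
growth. Use Lemma \ref{cut} with $\chi(\cdot/R)$, where $\chi=1$ near
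zero, and let $R\to\infty$. The terms with $j\geq1$ are $O(R^{-j})$, and
the other two integrals converge by dominated convergence.
\qed\medskip

Identity \eqref{id} trades a determinant for two more real dimensions
per coordinate. In this respect it resembles the dimensional reduction
of Parisi and Sourlas \cite{PS}.

\section{Derivative formula for the correlation parameter}\label{deriv}

\subsection{\normalsize a general path of Gaussian measures}

For a positive definite matrix $\Sigma$, let $\gamma_\Sigma$ be the
probability measure on $\F^N$ with density
$\pi^{-\beta N}(\det\Sigma)^{-\beta}e^{-z^*\Sigma^{-1}z}$. A matrix with
$d$ independent columns of law $\gamma_\Sigma$ has the law
\begin{align}\label{gd}
d\gamma_\Sigma^{\otimes d}(X)=\pi^{-(\beta+1)N}(\det\Sigma)^{-\beta-1}
e^{-\tr X^*\Sigma^{-1}X}dX .
\end{align}

\begin{lemma}\label{path}
Let $(\Sigma_t)$ be a $C^1$ path of positive definite matrices and let
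$U\in\mathcal{U}_N$. Then
\begin{align*}
\frac{d}{dt}\int e^{-U}d\gamma_{\Sigma_t}
=-\beta\int\frac{\partial}{\partial t}\det\big(I+\Sigma_tM_U(X)\big)\,
e^{-\widehat U(X)}\,d\gamma_{\Sigma_t}^{\otimes d}(X).
\end{align*}
\end{lemma}

\noindent{\bf Proof}\ Write $\Sigma=\Sigma_t$ and $S=\Sigma^{-1}$, and
let a dot denote the derivative in $t$. As $e^{-U}$ is bounded, we may
differentiate the density:
\begin{align*}
\frac{d}{dt}\int e^{-U}d\gamma_{\Sigma}
=-\beta\pi^{-\beta N}(\det\Sigma)^{-\beta}
\int\big(\tr(S\dot\Sigma)+\beta^{-1}z^*\dot Sz\big)e^{-z^*Sz-U(z)}dz .
\end{align*}
Apply Proposition \ref{ident} with $c=\tr(S\dot\Sigma)$ and
$C=\beta^{-1}\dot S$. For a fixed matrix $M$, Jacobi's formula gives
\begin{align*}
J(S+M)&=\tr(S\dot\Sigma)\det(S+M)+\tr\big(\dot S\adj(S+M)\big)\\
&=\frac{1}{\det\Sigma}\,\frac{\partial}{\partial t}\big(\det\Sigma\,\det(S+M)\big)
=\frac{1}{\det\Sigma}\,\frac{\partial}{\partial t}\det(I+\Sigma M).
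\end{align*}
Comparison with \eqref{gd} finishes the proof. \qed

\subsection{\normalsize proof of Theorem \ref{T3}}

The following matrix fact is the one behind \cite{Roy}.

\begin{lemma}\label{sign}
If $P\geq0$, $Q\geq0$ and $0\leq\lambda\leq1$, then
$\Delta_\lambda(P,Q)\geq0$.
\end{lemma}

\noindent{\bf Proof}\ Put $P_1=P(I+P)^{-1}$ and $Q_1=Q(I+Q)^{-1}$. These
are positive semidefinite of norm less than one. Hence the eigenvalues
$r_1,\dots,r_n$ of $P_1Q_1$, which are those of
$P_1^{1/2}Q_1P_1^{1/2}$, lie in $[0,1)$. We have
\begin{align*}
\begin{pmatrix}I+P&\lambda Q\\ \lambda P&I+Q\end{pmatrix}
=\begin{pmatrix}I&\lambda Q_1\\ \lambda P_1&I\end{pmatrix}
\begin{pmatrix}I+P&0\\0&I+Q\end{pmatrix}.
\end{align*}
The determinant in \eqref{Delta} is therefore
$\det(I+P)\det(I+Q)\prod_j(1-\lambda^2r_j)$, which is nonincreasing on
$[0,1]$. \qed\medskip

\noindent{\bf Proof of Theorem \ref{T3}}\ Take $N=2n$ and
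$W(x,y)=U(x)+V(y)$. For the $2n\times d$ matrix with upper block $X$ and
lower block $Y$, definition \eqref{lift} gives
\begin{align*}
\widehat W=\widehat U(X)+\widehat V(Y),\qquad
M_W=\begin{pmatrix}M_U(X)&0\\0&M_V(Y)\end{pmatrix}.
\end{align*}
Thus $W\in\mathcal{U}_{2n}$. The law of $(Z,Z_\lambda)$ is
$\gamma_{\Sigma_\lambda}$, where
\begin{align*}
\Sigma_\lambda=\begin{pmatrix}I&\lambda I\\ \lambda I&I\end{pmatrix}.
\end{align*}
The matrix $I+\Sigma_\lambda M_W$ is the one in \eqref{Delta} with
$P=M_U(X)$ and $Q=M_V(Y)$. So Lemma \ref{path} gives \eqref{formula},
and Lemma \ref{sign} gives the sign. \qed

\section{Proofs of Theorems \ref{T1} and \ref{T2}}\label{proofs}

\subsection{\normalsize the inequality}

\noindent{\bf Proof of the monotonicity in Theorem \ref{T1}}\ Since
$\log h_A$ is plurisubharmonic, so is
\begin{align*}
U_k=k\max(h_A-1,0),\qquad k\geq1 .
\end{align*}
Let $U_{k,\varepsilon}$ be the convolution of $U_k$ with a standard
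radial mollifier of radius $\varepsilon$. It is smooth, nonnegative,
symmetric and plurisubharmonic. By \eqref{h}, its derivatives grow at
most linearly. Hence $U_{k,\varepsilon}\in\mathcal{U}_n$. Define
$V_{k,\varepsilon}$ from $B$ in the same way. By Theorem \ref{T3}, the
function
\begin{align}\label{approx}
\lambda\longmapsto\psi_\lambda\big(e^{-U_{k,\varepsilon}},e^{-V_{k,\varepsilon}}\big)
\end{align}
is nondecreasing on $[0,1)$. It is continuous on $[0,1]$ by \eqref{psi},
so it is nondecreasing there too.

As $\varepsilon\to0$, the mollifications of a plurisubharmonic function
converge to it at every point. As $k\to\infty$, $e^{-U_k}$ tends to the
indicator of $\{h_A\leq1\}$. The set $\{h_A=1\}$ is null, because each
ray from the origin meets it at most once. The same holds for $B$. Both
$Z$ and $Z_\lambda$ have law $\mu_n$, so bounded convergence shows that
the iterated limit of \eqref{approx} is $\psi_\lambda(A,B)$ for every
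$\lambda\in[0,1]$. Monotonicity passes to the limit, and \eqref{main}
follows. \qed

\begin{remark}\rm
For $\F=\R$ and symmetric convex sets with nonempty interior, the
functions $U_{k,\varepsilon}$ are even and convex. The same proof then
gives Royen's theorem.
\end{remark}

\subsection{\normalsize the case of equality}

For $A\in\mathcal{P}_n$, define the Hermitian matrix
\begin{align*}
K_A=\int_A(I-zz^*)\,d\mu_n(z).
\end{align*}

\begin{lemma}\label{second}
For $A,B\in\mathcal{P}_n$, the function $\psi_\lambda(A,B)$ is real
analytic on $[0,1)$, and as $\lambda\to0$,
\begin{align*}
\psi_\lambda(A,B)=\mu_n(A)\mu_n(B)+\lambda^2\tr(K_AK_B)+O(\lambda^3).
\end{align*}
\end{lemma}

\noindent{\bf Proof}\ The Lebesgue density of $(Z,Z_\lambda)$ is
\begin{align*}
f_\lambda(x,y)=\pi^{-2n}(1-\lambda^2)^{-n}
\exp\Big\{-\frac{|x+y|^2}{2(1+\lambda)}-\frac{|x-y|^2}{2(1-\lambda)}\Big\}.
\end{align*}
It is holomorphic in $\lambda$ for $|\lambda|<1$, with a locally uniform
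Gaussian bound. This gives analyticity and allows us to expand under the
integral sign. The first terms of $f_\lambda/f_0$ are
\begin{align*}
1+2\lambda\re(x^*y)+\lambda^2\Big(n-|x|^2-|y|^2+|x^*y|^2+\re\big((x^*y)^2\big)\Big).
\end{align*}
By circular symmetry, $\re(x^*y)$ and $\re((x^*y)^2)$ integrate to zero
over $A\times B$. The rest of the coefficient of $\lambda^2$ equals
$\tr\big((I-xx^*)(I-yy^*)\big)$. \qed\medskip

\begin{lemma}\label{rigid}
Let $A\in\mathcal{P}_n$. Then $K_A\geq0$ and $A+\ker K_A=A$.
\end{lemma}

\noindent{\bf Proof}\ Let $e$ be a unit vector. After a unitary change of
coordinates, $e$ is the first basis vector. Put $B_r=\{|z_1|^2<r\}$.
Since $\int|z_1|^2d\mu_n=1$, Fubini's theorem gives
\begin{align}\label{layer}
e^*K_Ae=\int_0^\infty\big(\mu_n(A\cap B_r)-\mu_n(A)\mu_n(B_r)\big)dr .
\end{align}
The integrand is continuous, and it is nonnegative by \eqref{main}. Thus
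$K_A\geq0$.

Suppose now that $K_Ae=0$. We must show that $h=h_A$ does not depend on
$z_1$. The integrand in \eqref{layer} vanishes for every $r$. If $n=1$,
this excludes the case that $A$ is a disc, so $A=\C$. Let $n\geq2$. The
measure of the section $\{w\in\C^{n-1}:h(z_1,w)<1\}$ depends only on
$|z_1|$. Differentiating in $r$, we find that for almost every $R>0$,
\begin{align}\label{good}
\mu_{n-1}\{w:h(R,w)<1\}=\mu_n(A)>0 .
\end{align}

Fix such an $R$. Put $f(w)=\log h(R,w)$, and let $m$ be the maximum of
$f$ on the closed unit ball, attained at $w_0$. For a unit vector $w$,
the function $\zeta\mapsto f(\zeta w)-\log|\zeta|$ is subharmonic on
$\{|\zeta|>1\}$, and it is bounded above by \eqref{h}. Its singularity
at infinity is removable, so the maximum principle gives
\begin{align}\label{lelong}
f(w)\leq m+\log\max(1,|w|),\qquad w\in\C^{n-1}.
\end{align}

We next bound $m$ independently of $R$. Choose $\rho\geq1$ with
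$\mu_{n-1}(|w|>\rho)\leq\mu_n(A)/2$. The closed ball $\Omega$ of center
$w_0$ and radius $2\rho$ lies between $\{|w|\leq\rho\}$ and
$\{|w|\leq3\rho\}$. By \eqref{good}, the set $\{f<0\}$ occupies at least
a fraction $\delta\in(0,1)$ of the volume of $\Omega$, where $\delta$
depends only on $n$, $\rho$ and $\mu_n(A)$. If $m\geq0$, the mean value
inequality on $\Omega$ and \eqref{lelong} give
\begin{align*}
m=f(w_0)\leq(1-\delta)\big(m+\log(3\rho)\big).
\end{align*}
So in every case $m\leq m_0:=\delta^{-1}\log(3\rho)$.

By \eqref{lelong} and circular symmetry,
\begin{align*}
h(z_1,w)\leq e^{m_0}\max(1,|w|)\qquad\text{whenever }|z_1|=R .
\end{align*}
This holds for arbitrarily large $R$. For fixed $w$, the subharmonic
function $z_1\mapsto h(z_1,w)$ is therefore bounded above on $\C$, by
the maximum principle. By Liouville's theorem it is constant.
\qed\medskip

\noindent{\bf End of the proof of Theorem \ref{T1}}\ If $A$ and $B$ are
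unlinked, the events $\{Z\in A\}$ and $\{Z\in B\}$ depend on the
projections of $Z$ on $E^\perp$ and on $E$. They are independent.

If $\psi_\lambda(A,B)$ is not strictly increasing, then it is constant on
some interval. By Lemma \ref{second} it is constant on $[0,1)$, and
$\tr(K_AK_B)=0$. Both matrices are positive semidefinite, so
$K_AK_B=0$. Put $E=\ker K_A$. The range of $K_B$ lies in $E$, whence
$E^\perp\subseteq\ker K_B$. Lemma \ref{rigid} gives $A+E=A$ and
$B+E^\perp=B$. \qed

\subsection{\normalsize necessity of pseudoconvexity}

\begin{lemma}\label{sections}
Let $A$ be a balanced domain that is not pseudoconvex, and suppose that
$h=h_A$ is continuous. Then there are linearly independent vectors $a,b$
with $h(a)=1$, and numbers $\delta,r_0>0$, such that
\begin{align}\label{area}
\operatorname{area}\{w\in\C:wa+\zeta b\in A\}\geq\pi(1+\delta|\zeta|^2),
\qquad|\zeta|\leq r_0 .
\end{align}
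\end{lemma}

\noindent{\bf Proof}\ For some $a_0,b_0$, the function
$f(\eta)=\log h(a_0+\eta b_0)$ is not subharmonic. By homogeneity of $h$,
the vectors $a_0,b_0$ are linearly independent. There are a closed disc
and a holomorphic polynomial $p$ such that $f\leq\re p$ on the boundary
of the disc and $f>\re p$ at some point inside
\cite[Theorem 1.6.3]{Hor}. For small $\delta>0$, the maximum of
$f-\re p+\delta|\eta|^2$ over the disc is then attained at an interior
point $\eta_0$, and $f(\eta_0)$ is finite. For small $\eta$ this gives
\begin{align*}
f(\eta_0+\eta)\leq f(\eta_0)+\re g(\eta)-\delta|\eta|^2,\qquad
g(\eta)=p(\eta_0+\eta)-p(\eta_0)-2\delta\bar\eta_0\eta .
\end{align*}
Put $a=e^{-f(\eta_0)}(a_0+\eta_0b_0)$ and $b_1=e^{-f(\eta_0)}b_0$, and
write $e^{g(\eta)}=1+c_1\eta+c_2\eta^2+\cdots$. Then $h(a)=1$ and
\begin{align}\label{touch}
h(a+\eta b_1)\leq|1+c_1\eta+c_2\eta^2|-\delta|\eta|^2+O(|\eta|^3).
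\end{align}

Set $b=b_1-c_1a$. Let $w=re^{i\vartheta}$ with $1/2\leq r\leq2$, and let
$\zeta\neq0$ be small. We have $wa+\zeta b=(w-c_1\zeta)(a+\eta b_1)$ with
$\eta=\zeta/(w-c_1\zeta)$. By \eqref{touch}, uniformly in $w$,
\begin{align*}
h(wa+\zeta b)\leq\Big|w+\frac{c_2\zeta^2}{w}\Big|-\frac{\delta|\zeta|^2}{r}+O(|\zeta|^3)
\leq r-\frac{\kappa}{r}+C|\zeta|^3,
\end{align*}
where $C>0$ is a constant and
$\kappa=\delta|\zeta|^2-\re(c_2\zeta^2e^{-2i\vartheta})$. For small
$\zeta$ the last bound increases with $r$, and it is less than one at
$r=1+\kappa-2C|\zeta|^3$. By continuity, $h(wa+\zeta b)<1$ also for
$r\leq1/2$. The area in \eqref{area} is thus at least
\begin{align*}
\frac12\int_0^{2\pi}\big(1+\kappa-2C|\zeta|^3\big)^2d\vartheta
=\pi(1+2\delta|\zeta|^2)+O(|\zeta|^3).
\end{align*}
For $\zeta=0$ it equals $\pi$. The lemma follows. \qed\medskip

\noindent{\bf Proof of Theorem \ref{T2}}\ Theorem \ref{T1} shows that (i)
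implies (ii), and (iii) is a special case of (ii). Suppose that (i)
fails, and take $a,b$ from Lemma \ref{sections}. Let $g_1,g_2$ be
independent standard complex Gaussian variables, and put
\begin{align*}
\xi=Rg_1a+\varepsilon g_2b .
\end{align*}
By monotone convergence and \eqref{area},
\begin{align*}
\lim_{R\to\infty}R^2\,\Pb(\xi\in A)\geq
\E\Big[(1+\delta\varepsilon^2|g_2|^2)\,\mathbf{1}_{\{\varepsilon|g_2|\leq r_0\}}\Big].
\end{align*}
The right side exceeds one for small $\varepsilon>0$, because the omitted
tail is $o(\varepsilon^2)$. On the other hand,
$R^2\,\Pb(Rg_1a\in A)=R^2\,\Pb(|g_1|<1/R)\leq1$. We can therefore fix
$\varepsilon$ and $R$ so that
\begin{align*}
\Pb(\xi\in A)>\Pb(Rg_1a\in A)
=\lim_{r\to0}\Pb\big(\xi\in A\ \big|\ |\varepsilon g_2|<r\big).
\end{align*}
The limit uses the continuity of $h_A$ and $\Pb(h_A(Rg_1a)=1)=0$. Choose
a linear form $\ell$ with $\ell(a)=0$ and $\ell(b)=1$. For small $r$, the
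slab $B=\{|\ell|<r\}$ satisfies
\begin{align}\label{fail}
\Pb(\xi\in A\cap B)<\Pb(\xi\in A)\,\Pb(\xi\in B).
\end{align}

The boundaries of $A$ and $B$ lie in $\{h_A=1\}$ and $\{|\ell|=r\}$. These
sets meet each ray at most once, so they are null for the law of $\xi$.
Hence \eqref{fail} persists when $\xi$ is replaced by $\xi+\varepsilon'Z$,
with $Z$ independent of $\xi$ and $\varepsilon'>0$ small. This vector has
the law of $T^{-1}Z$ for some $T\in GL_n(\C)$. Then (iii) fails for
$T(A)$ and the slab $T(B)$. \qed

\section{Applications}\label{app}

\subsection{\normalsize plurisubharmonic functions and holomorphic polynomials}

Let $U$ be symmetric and plurisubharmonic on $\C^n$. By the maximum
principle, $U(\zeta z)\leq U(z)$ for $|\zeta|\leq1$. Sublevel sets of
plurisubharmonic functions on $\C^n$ are pseudoconvex, so $\{U<t\}$ is
empty or belongs to $\mathcal{P}_n$.

\begin{corollary}\label{pqd}
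Let $U_1,\dots,U_m$ be symmetric plurisubharmonic functions on $\C^n$.
For all real $t_1,\dots,t_m$,
\begin{align}\label{pq}
\mu_n(U_1<t_1,\dots,U_m<t_m)\geq\prod_{i=1}^m\mu_n(U_i<t_i).
\end{align}
Moreover, with infinite values allowed,
\begin{align}\label{weights}
\int e^{-(U_1+\dots+U_m)}d\mu_n\geq\prod_{i=1}^m\int e^{-U_i}d\mu_n .
\end{align}
\end{corollary}

\noindent{\bf Proof}\ Inequality \eqref{pq} follows from \eqref{main} by
induction on $m$. Integrating it against $e^{-(t_1+\dots+t_m)}dt$ over
$\R^m$ gives \eqref{weights}. \qed\medskip

If $F_i$ are homogeneous holomorphic polynomials, then $U_i=|F_i|$ gives
the inequality stated in the introduction. The choice
$U_i=s_i\log|F_i|$ with $s_i>0$ gives
\begin{align*}
\int\prod_{i=1}^m|F_i|^{-s_i}d\mu_n\geq\prod_{i=1}^m\int|F_i|^{-s_i}d\mu_n .
\end{align*}
For another example, let $G$ be a square matrix whose entries are complex
linear forms in $Z$, so that they may be correlated in any way. Then
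\eqref{pq} applies to any collection taken from $|\det G|$, the modulus
of the permanent of $G$, the operator norms $\|G^k\|$, and the spectral
radius of $G$. The last of these is plurisubharmonic because it is the
decreasing limit of $\|G^{2^k}\|^{2^{-k}}$.

The next corollary is a complex analogue of \cite{Har04}. It requires no
symmetry of $V$.

\begin{corollary}\label{harge}
Let $A\in\mathcal{P}_n$ and let $V\in L^1(\mu_n)$ be plurisubharmonic.
Then
\begin{align*}
\int_AV\,d\mu_n\leq\mu_n(A)\int V\,d\mu_n .
\end{align*}
\end{corollary}

\noindent{\bf Proof}\ Replacing $V(z)$ by the mean of $V(e^{i\vartheta}z)$
over $\vartheta$ preserves plurisubharmonicity and both integrals. So we
may assume that $V$ is symmetric. The right side minus the left side is
then
\begin{align*}
\int_\R\big(\mu_n(A\cap\{V<t\})-\mu_n(A)\mu_n(V<t)\big)dt,
\end{align*}
which is nonnegative by \eqref{main}. \qed

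\subsection{\normalsize complex Wiener space and the Dirichlet Laplacian}

\begin{corollary}\label{banach}
Let $\xi=\sum_{k\geq1}g_kx_k$ be an almost surely convergent series in a
complex Banach space, where the $g_k$ are independent standard complex
Gaussian variables. Let $U$ and $V$ be continuous real functions on the
space that are symmetric and plurisubharmonic on every finite
dimensional complex subspace. Then for all $s,t\in\R$,
\begin{align*}
\Pb\big(U(\xi)<s,\,V(\xi)<t\big)\geq\Pb\big(U(\xi)<s\big)\,\Pb\big(V(\xi)<t\big).
\end{align*}
\end{corollary}

\noindent{\bf Proof}\ For the partial sums this is \eqref{pq}. It passes
to the limit when $s$ is not an atom of $U(\xi)$ and $t$ is not an atom of
$V(\xi)$. The remaining values are increasing limits of these.
\qed\medskip

For a nonempty open set $A\subseteq\C^n$, put
\begin{align*}
\lambda_1(A)=\inf\Big\{\int|\nabla f|^2dz:\ f\in C_c^\infty(A),\ \int f^2dz=1\Big\}.
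\end{align*}
For symmetric convex sets, the following inequality and its derivation
from a correlation inequality on path space appear in \cite{Guan}. For
general domains, Lieb \cite{Lieb} proved an inequality of this kind after
a suitable translation of one of the domains.

\begin{corollary}\label{eigen}
Let $A,B\in\mathcal{P}_n$. Let $\tau_A$ and $\tau_B$ be the exit times
from $A$ and $B$ of a standard Brownian motion in $\C^n=\R^{2n}$ started
at the origin. Then
\begin{align}\label{exit}
\Pb(\tau_A>t,\ \tau_B>t)\geq\Pb(\tau_A>t)\,\Pb(\tau_B>t),\qquad t>0,
\end{align}
and
\begin{align}\label{gap}
\lambda_1(A\cap B)\leq\lambda_1(A)+\lambda_1(B).
\end{align}
\end{corollary}

\noindent{\bf Proof}\ By the L\'{e}vy--Ciesielski construction, the
Brownian path $\xi$ on $[0,t]$ is a series as in Corollary \ref{banach}
in the space $C([0,t];\C^n)$. Let $h_j$ be radial mollifications of $h_A$
that decrease to $h_A$, and put
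\begin{align*}
U_j(\omega)=\max_{0\leq s\leq t}h_j(\omega_s).
\end{align*}
This function is continuous and symmetric. On a finite dimensional
subspace it is a continuous supremum of plurisubharmonic functions, so it
is plurisubharmonic. The open sets $\{h_j<1\}$ increase to $A$, and the
range of a path is compact. Hence the events $\{U_j(\xi)<1\}$ increase to
$\{\tau_A>t\}$. Treating $B$ in the same way, we obtain \eqref{exit} from
Corollary \ref{banach}.

For a bounded connected open set $A$ containing the origin,
\begin{align*}
\lambda_1(A)=-2\lim_{t\to\infty}t^{-1}\log\Pb(\tau_A>t);
\end{align*}
see \cite[Chapter 3]{Szn}. Since
$\tau_{A\cap B}=\min(\tau_A,\tau_B)$, inequality \eqref{exit} gives
\eqref{gap} for bounded $A$ and $B$. In general, let $A_R$ and $B_R$ be
their intersections with $\{|z|<R\}$. These belong to $\mathcal{P}_n$, so
\begin{align*}
\lambda_1(A\cap B)\leq\lambda_1(A_R\cap B_R)\leq\lambda_1(A_R)+\lambda_1(B_R).
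\end{align*}
By the definition of $\lambda_1$, the right side tends to
$\lambda_1(A)+\lambda_1(B)$ as $R\to\infty$. \qed

\end{document}
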